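# Optimal Diversion Exponents for Autonomous Vehicle Coordination at a Two-Lane Signal-Free Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** At an all-autonomous intersection, a vehicle that finds its approach road overcrowded has to be diverted. Simulations of the polling-based algorithm of Miculescu and Karaman suggest that diversions become exponentially rare as the road length $L$ grows. We ask how rare any collision-free algorithm can make them. We consider two lanes of identical double-integrator vehicles. The arrival streams are independent, stationary and hard-core, have finite dependence range and total load below one, and can approach saturation in bursts; Matérn arrivals are covered. We show that exhaustive polling diverts vehicles at rate $e^{-\min(\theta_1,\theta_2)L+o(L)}$, for two explicit constants $\theta_1,\theta_2$, whereas the optimal rate is $e^{-(\theta_1+\theta_2)L+o(L)}$. Thus exhaustive polling asymptotically needs at least twice as much road as necessary. No other polling policy, used in the same algorithm, reaches the optimum, because that algorithm fixes crossing times too early. We give a causal algorithm that attains the optimal exponent without knowing the arrival statistics, and we show that knowledge of all future arrivals cannot improve this exponent. For Matérn arrivals, the new algorithm has asymptotically the same delay as exhaustive polling.

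## I. INTRODUCTION

Signal-free intersections promise short delays because vehicles can adjust their speeds on the approach road and then cross in tight platoons at full speed. The approach road is also where waiting vehicles are stored, and in a city or a warehouse it is short. A coordination algorithm should therefore be judged by the amount of road it needs, as well as by its delay.

Miculescu and Karaman [1] schedule vehicles with a polling system and plan trajectories that realize the schedule. They prove that their algorithm is safe and that its delays are bounded by those of the polling system. These guarantees concern the vehicles that get in: a vehicle that cannot enter safely is diverted. They conjecture that the diversion rate tends to zero with the road length below capacity [1, Conjecture IV.10], and they observe exponential decay in simulations of the exhaustive policy. In this paper we ask how small the diversion rate can be over *all* collision-free algorithms, and whether polling attains this limit.

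Timmerman and Boon [2] found the trajectories of [1] in closed form and studied delay and fairness. Joshi, Boon and Borst [3] extended the closed forms to mixed traffic and studied numerically how the road length limits capacity. To our knowledge, the decay rate of diversions has not been determined for any of these algorithms.

Overflow exponents are well understood for ordinary queues. The tail of a single queue is governed by a Cramér–Lundberg root [4]. Overflow in multiclass systems under longest-queue-first and related rules is analyzed in [5], and optimal exponents for weighted delays are obtained in [6]. Tail exponents of polling systems are studied in [7], and Foley and McDonald [8] show that exhaustive polling can overload along a spiral of growing visits. We borrow the balancing idea of [5], [6] and the spiral of [8].

A road differs from the buffers in these models in two ways. A vehicle takes up space for a time proportional to $L$ before it can be served. During that time the controller can see it coming, somewhat as in queueing with future information [9]. Both effects act on the same scale as the overflow itself, and both change the exponent.

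Our main result is the following. Consider two independent lanes whose arrivals satisfy Assumption IV.1, and measure lengths in vehicle lengths. Let $\Lambda_k$ be the limiting cumulant generating function of lane $k$, and let $\theta^*>0$ solve $\Lambda_1(\theta^*)+\Lambda_2(\theta^*)=\theta^*$. Then the optimal diversion exponent is
$$\Lambda_1(\theta^*)+\Lambda_2(\theta^*),$$
while the exponent of the algorithm of [1] with the exhaustive policy is
$$\min\{\Lambda_1(\theta^*),\Lambda_2(\theta^*)\}.$$
Neither depends on the acceleration bound or the switchover time. For identically distributed lanes the ratio is exactly two, at every load.

Changing the polling policy cannot close this gap. The algorithm of [1] fixes each crossing at least one full travel time in advance. We show that fixing crossings a fraction $\kappa<1$ of the travel time in advance lowers the optimal exponent to exactly $(1-\kappa)\theta^*+\kappa\theta^\circ$, for an explicit $\theta^\circ<\theta^*$. For $\kappa=1$ the exponent is at most $\theta^\circ$.

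Section II defines the problem, and Section III describes the algorithms. Section IV states the results, Section V evaluates them in an example, and Section VI concludes. The technical proofs are in the appendix.

## II. PROBLEM DEFINITION

We use the model of [1]. Two orthogonal lanes meet in a square intersection region. Vehicles have length $l$, width $w$, maximum speed $v_m$, and maximum acceleration and deceleration $a_m$. We take $l$ as the unit of length and $l/v_m$ as the unit of time, and put
$$r:=w/l,\qquad h:=v_m^2/(a_ml).$$
The position $x$ of a front bumper then satisfies
$$0\le \dot x\le 1,\qquad |\ddot x|\le 1/h. \tag{1}$$

The control region of each lane is $[-L,0]$, and it is empty at time $0$. Vehicle $i$ arrives at position $-L$ with unit speed at time $t_i$. Arrivals in the same lane are at least one time unit apart. On arrival, a vehicle is either *admitted* or *diverted*. The *crossing time* of an admitted vehicle is $T_i:=\sup\{t:x_i(t)\le0\}$, and the vehicle leaves the system at position $1+r$.

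**Definition II.1 (Safety).** An algorithm is *safe* if its trajectories satisfy (1), vehicles in the same lane stay at least one unit apart while in the system, and vehicles of different lanes are never simultaneously at positions in $(0,1+r)$.

Every safe algorithm has the following three properties, whatever its crossing speeds.

- **(F1)** $T_i\ge t_i+L$.
- **(F2)** Any two finite crossing times differ by at least $1$.
- **(F3)** At any time $t$, at most $L+1$ admitted vehicles of a lane satisfy $t_i\le t\le T_i$.

**Definition II.2 (Diversion rate).** Let $\Gamma(t)$ be the number of vehicles diverted by time $t$. We write $\underline p$ and $\overline p$ for the lower and upper limits of $\mathbb E[\Gamma(t)]/t$ as $t\to\infty$. A family of algorithms indexed by $L$ has *exponent* $\theta$ if both limits are $e^{-\theta L+o(L)}$.

Let $\mathcal F_t$ be generated by the arrivals up to time $t$ and by any independent randomization.

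**Definition II.3 (Notice).** An algorithm is *causal* if its admissions and trajectories up to time $t$ are $\mathcal F_t$-measurable. A causal algorithm has *notice* $H\in[0,L]$ if $\mathcal F_t$ also determines which vehicles have $T_i\le t+H$.

An algorithm that is allowed to depend on the entire arrival sequence is called *clairvoyant*.

## III. CONTROL POLICY

### A. Background on Polling-Based Coordination

A polling system has two queues and one server. Here each service takes time $1$ and each switch takes time $r$. Under the *exhaustive policy*, a free server serves its current queue if it can. Otherwise it switches if the other queue is nonempty, and waits if both are empty. A service completion is processed before a simultaneous arrival.

The algorithm of [1], which we call the *MK algorithm*, assumes $L\ge2h$. It puts each admitted vehicle into a polling system at time $t_i$. If its service begins at time $\tau_i$, the vehicle crosses at unit speed at time $\tau_i+L$. Hence the MK algorithm has notice $L$, whatever the polling policy.

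After each admission, the MK algorithm predicts the times $\tau_i$ assuming no further arrivals. It then replans each lane from front to back with the procedure MotionSynthesize. This procedure minimizes $\int|x|\,dt$ subject to (1), the current state, the prescribed crossing, and safety with respect to the plan of the vehicle in front. A vehicle is diverted when it has no trajectory that is safe with respect to that plan. By [1, Lemma IV.4], all the planning problems are feasible when $L\ge 2h$ and the policy belongs to a class that includes the exhaustive one.

### B. Polling with Look-Ahead

Our algorithm takes a notice $H\in[h,L)$ as a parameter. Put
$$G:=L-H,\qquad M:=\sqrt G,\qquad \Delta:=H-h,$$
and assume $M\ge 2r+3$. An admitted vehicle becomes *ready* for service at time $t_i+G$. If its service begins at $\tau_i$, it crosses at $\tau_i+H$. The server thus sees each customer $G$ time units before it can be served. The polling system of the MK algorithm corresponds to $G=0$.

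We keep track of the vehicles by continuous cumulative counts, in the manner of Newell [10]. With sums over the admitted vehicles of lane $k$, let
$$\alpha_k(t):=\sum_i\min\{1,(t-t_i)^+\},\qquad \delta_k(t):=\sum_i\min\{1,(t-\tau_i)^+\}.$$
Both functions have slopes in $\{0,1\}$. The *unserved work* and the *ready work* of lane $k$ are
$$n_k(t):=\alpha_k(t)-\delta_k(t),\qquad q_k(t):=\alpha_k(t-G)-\delta_k(t).$$
We write $n=n_1+n_2$ and $q=q_1+q_2$. Lane $k$ is *crowded* when $n_k\ge G-2M$.

In a *block* for lane $k$, the server first switches to lane $k$ if necessary. It stays there for $M$ time units, serving ready vehicles in order as early as possible, and then finishes any service in progress. The server may idle during a block even though the other lane is waiting. This lets a nearly saturated stream pass without being stopped.

### C. The Intersection Coordination Algorithm

**Algorithm 1.**

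1. *Admission.* A vehicle arriving in lane $k$ at time $t$ is admitted if and only if $\alpha_k(t)-\delta_k(t-\Delta)\le L-h$.

2. *Service.* Whenever the server is not engaged in a service, a switch or a block, it acts as follows. If some lane is crowded, it gives that lane a block. If both are crowded, it chooses a lane of largest priority $\Psi_k(t)$. If neither is crowded, it follows the exhaustive policy on the ready vehicles.

3. *Motion.* Number the admitted vehicles of lane $k$ by $i=0,1,\dots$, and define
$$\xi_i(t):=\begin{cases}\min\{t-t_i-L,\ \delta_k(t-\Delta)-i-h\},& t\le\tau_i+\Delta,\\ t-\tau_i-H,& t\ge\tau_i+\Delta.\end{cases} \tag{2}$$
Vehicle $i$ follows the trajectory
$$x_i(t):=\frac h2+\frac1h\int_{t-h}^t\xi_i(u)\,du. \tag{3}$$

The *basic version* of the algorithm has $H=h$ and $\Psi_k=n_k$. It uses no information about the arrival statistics. Priorities for larger $H$ are given in Theorem IV.5.

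The paths (2) describe vehicles that can change speed instantly and that queue behind a stop line at $-h$. The moving average (3) restores the acceleration bound. Such filtering is a standard device in trajectory generation [11].

## IV. ANALYSIS

### A. Vehicle arrival time model

The arrivals in lane $k$ are the positive points of a point process on $\mathbb R$. Let $A_k(u,t]$ count its points in $(u,t]$. Put $A=A_1+A_2$, $\rho_k=\mathbb E A_k(0,1]$, and
$$\Lambda_k(\eta):=\lim_{t\to\infty}\frac1t\log\mathbb E\,e^{\eta A_k(0,t]},\qquad \eta\ge0.$$

**Assumption IV.1 (Arrivals).**

1. The two processes are independent, their laws are invariant under integer shifts, and the points of each are at least one unit apart.
2. There is an integer $R$ such that, for every $t$, the points in $(-\infty,t]$ are independent of those in $(t+R,\infty)$.
3. $\rho_1,\rho_2>0$ and $\rho_1+\rho_2<1$.
4. $\Lambda_k(\eta)/\eta\to1$ as $\eta\to\infty$, for $k=1,2$.

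By Lemma A.1, the first two conditions imply that $\Lambda_k$ exists and is convex, with $\Lambda_k(0)=0$ and $\Lambda_k'(0+)=\rho_k$. The fourth says that nearly saturated bursts are at most exponentially unlikely.

Independent stationary Matérn processes with hard-core distance $1$, the arrival model of [1], satisfy the assumption. Such a process keeps a point of a marked Poisson process of intensity $\lambda$ if no point within distance $1$ has a larger mark. Its range is $R=2$, and its intensity is $(1-e^{-2\lambda})/2<1/2$. For the fourth condition, require one Poisson point in each interval $[j(1+2\epsilon),\,j(1+2\epsilon)+\epsilon]$ contained in $[0,t]$, and no others in $[-1,t+1]$. This has probability at least $e^{-C_\epsilon t}$ for large $t$, and all these points are kept. Hence $\Lambda_k(\eta)\ge\eta/(1+2\epsilon)-C_\epsilon$.

### B. The exponents

The convex function $\Lambda_1(\theta)+\Lambda_2(\theta)-\theta$ is negative just to the right of $0$ and positive for large $\theta$. Let $\theta^*$ be its unique positive root. Define
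$$\theta_k:=\theta^*-\Lambda_k(\theta^*),\qquad \theta^\circ:=\sup_{0<\beta<1}\phi(\beta),$$
where
$$\phi(\beta):=2\theta^*-\beta\Lambda_1\Big(\frac{\theta^*}{\beta}\Big)-(1-\beta)\Lambda_2\Big(\frac{\theta^*}{1-\beta}\Big).$$

**Lemma IV.2.** *Under Assumption IV.1, $\theta_1=\Lambda_2(\theta^*)>0$ and $\theta_2=\Lambda_1(\theta^*)>0$. Moreover,*
$$\max(\theta_1,\theta_2)\le\theta^\circ<\theta^*=\theta_1+\theta_2 .$$

*Proof.* The identities follow from the definition of $\theta^*$, and positivity follows from $\Lambda_k(\eta)\ge\rho_k\eta$. The functions $g_k(\eta)=\Lambda_k(\eta)/\eta$ are continuous and nondecreasing, and
$$\phi(\beta)=\theta^*\big[2-g_1(\theta^*/\beta)-g_2(\theta^*/(1-\beta))\big].$$
Since $g_k(\infty)=1$, the function $\phi$ extends continuously to $[0,1]$, with $\phi(1)=\theta_1$ and $\phi(0)=\theta_2$.

The sum $g_1+g_2$ rises from $\rho_1+\rho_2$ to $1$ on $(0,\theta^*]$, so some $g_k$ is not constant there. By convexity of $\Lambda_k$, this $g_k$ is strictly increasing on $[\theta^*,\infty)$. Hence $\phi<\theta^*$ on $(0,1)$. The same holds at both endpoints, and compactness gives $\theta^\circ<\theta^*$. ∎

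### C. Main theoretical results: Safety, diversion and delay

Throughout, $C$ denotes a constant that may change from line to line. It depends only on the arrival laws, on $h$ and $r$, and on the weight $\beta$ below.

**Theorem IV.3 (Safety).** *For every arrival sequence with same-lane headways at least $1$, and any priorities determined by the past, Algorithm 1 is safe and has notice $H$. Each vehicle crosses at unit speed at time $\tau_i+H$. Its delay $T_i-t_i-L$ therefore equals its wait $\tau_i-(t_i+G)$ in the polling system.*

The next result applies to all algorithms, including those that cross slowly or divert vehicles as a precaution.

**Theorem IV.4 (Fundamental limit).** *Suppose Assumption IV.1 holds, and fix $\kappa\in[0,1]$. Every family of safe algorithms with notice $\kappa L$ satisfies*
$$\underline p\ \ge\ \exp\big\{-[(1-\kappa)\theta^*+\kappa\theta^\circ]L-o(L)\big\}.$$
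*The bound with $\kappa=0$ also holds for safe clairvoyant algorithms.*

**Theorem IV.5 (Performance).** *Suppose Assumption IV.1 holds. Fix $\beta\in(0,1)$, put $\eta_1=\theta^*/\beta$ and $\eta_2=\theta^*/(1-\beta)$, and run Algorithm 1 with the priorities*
$$\Psi_k(t)=\eta_k\,(n_k(t)-L)+H\Lambda_k(\eta_k). \tag{4}$$
*If $H\ge h$ and $L-H\ge C$, then*
$$\overline p\ \le\ \exp\Big\{-\theta^*(L-H)-\phi(\beta)H+\frac{CL}{\sqrt{L-H}}\Big\}.$$
*The basic version satisfies $\overline p\le e^{-\theta^*L+C\sqrt L}$ for large $L$.*

**Corollary IV.6 (Optimal exponent).** *Under Assumption IV.1, the largest exponent of a family of safe algorithms is $\theta^*$, and the basic version attains it. For $\kappa\in[0,1)$, the largest exponent with notice $\kappa L$ is $(1-\kappa)\theta^*+\kappa\theta^\circ$. No polling policy gives the MK algorithm an exponent above $\theta^\circ$.*

*Proof.* Combine Theorems IV.3–IV.5. For $\kappa\in(0,1)$, take $H=\kappa L$, and let $\beta$ vary so slowly with $L$ that $\phi(\beta)\to\theta^\circ$ while $C=o(\sqrt L)$. ∎

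We next determine the exponent of the algorithm simulated in [1].

**Theorem IV.7 (Exhaustive polling).** *Under Assumption IV.1, the MK algorithm with the exhaustive policy has exponent $\min(\theta_1,\theta_2)$. No other causal admission rule or safe trajectory planner gives a larger exponent to exhaustive polling with crossing times $\tau_i+L$.*

This proves the stability conjecture of [1] for the exhaustive policy and this class of arrivals. It also shows that, as the tolerated diversion rate tends to zero, exhaustive polling needs a road longer than the optimal one by the factor
$$\frac{\theta_1+\theta_2}{\min(\theta_1,\theta_2)}\ \ge\ 2 .$$

Finally, we compare delays. Let $Z(t)$ be the number of ready vehicles whose service has not begun under the basic version. By Theorem IV.3, the integral of $Z$ is the accumulated delay. Let $Z^\infty(t)$ be the same quantity for an exhaustive polling system with unlimited queues, which receives every vehicle at time $t_i+G$ and starts at the same lane.

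**Theorem IV.8 (Delay).** *For independent stationary Matérn arrivals with hard-core distance $1$,*
$$\lim_{L\to\infty}\ \sup_{t\ge0}\ \mathbb E\,|Z(t)-Z^\infty(t)|=0 .$$

## V. AN EXPLICIT EXAMPLE

Suppose a vehicle arrives in lane $k$ at each integer time independently with probability $\rho_k$. Then $\Lambda_k(\eta)=\log(1-\rho_k+\rho_ke^\eta)$, and solving a quadratic equation gives
$$e^{-\theta_1}=\frac{\rho_1}{1-\rho_2},\qquad e^{-\theta_2}=\frac{\rho_2}{1-\rho_1},\qquad e^{-\theta^*}=\frac{\rho_1\rho_2}{(1-\rho_1)(1-\rho_2)} .$$
If $\rho_1=\rho_2=\rho$, the concave function $\phi$ is symmetric about $1/2$, so
$$e^{-\theta^\circ}=\rho+\frac{\rho^4}{(1-\rho)^3}.$$

The table lists $(\ln 10)/\theta$, the asymptotic number of vehicle lengths of road needed per tenfold reduction in diversions. The entries are evaluations of these formulas.

| Total load $2\rho$ | MK, exhaustive | MK, any policy (lower bound) | Algorithm 1, basic version |
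|---|---|---|---|
| 0.20 | 1.05 | 1.00 | 0.52 |
| 0.50 | 2.10 | 1.71 | 1.05 |
| 0.80 | 5.68 | 3.51 | 2.84 |
| 0.98 | 57.6 | 29.4 | 28.8 |

The ratio $\theta^\circ/\theta^*$ tends to $1/2$ in light traffic and to $1$ in heavy traffic. Thus the factor of two is due to early commitment at light load, and to the exhaustive rule at heavy load. Unequal lanes widen the gap. For $(\rho_1,\rho_2)=(0.8,0.1)$, exhaustive polling needs about $6.9$ times the optimal road length.

## VI. CONCLUSIONS

For two independent lanes satisfying Assumption IV.1, we determined the best exponential rate at which diversions can decay with the road length. Exhaustive polling attains at most half of this exponent. The full exponent is attained by deciding late and reserving the intersection for a lane that is nearly full.

The results are logarithmic asymptotics and do not identify prefactors. For notice exactly $L$ we proved only the upper bound $\theta^\circ$ on the exponent, although Theorem IV.5 approaches it with notice $L-\sqrt L$. Intersections with more lanes or with correlated arrivals are not treated.

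## APPENDIX

Section A collects estimates for the arrivals. Sections B and C prove safety and the fundamental limit. Section D bounds the backlog, and Sections E–G use that bound to prove the remaining theorems.

### A. Estimates for the arrival processes

For $\mu\in[0,1]$, let $I_k(\mu):=\sup_{\eta\ge0}\{\eta\mu-\Lambda_k(\eta)\}$.

**Lemma A.1.** *Under the first two conditions of Assumption IV.1, $\Lambda_k$ exists and is convex, nondecreasing and 1-Lipschitz, with $\Lambda_k'(0+)=\rho_k$. The following hold uniformly over finite stopping times $S$.*

*(a) For $t,\eta\ge0$,*
$$\big|\log\mathbb E[e^{\eta A_k(S,S+t]}\mid\mathcal F_S]-t\Lambda_k(\eta)\big|\le C\eta .$$

*(b) If $\mu_k'<\mu_k$ and $I_k(\mu_k)<\infty$ for $k=1,2$, then for every constant $c$,*
$$\mathbb P\big(A_k(S,S+t]\ge\mu_k't+c\text{ for }k=1,2\mid\mathcal F_S\big)\ge e^{-[I_1(\mu_1)+I_2(\mu_2)]t-o(t)} .$$

Since $I_k(0)=0$, part (b) also applies to one lane alone.

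*Proof.* For integers $j\ge0$, let $f(j)=\log\mathbb E e^{\eta A_k(0,j]}$. The count $A_k(0,j+j']$ differs by at most $R$ from the independent sum $A_k(0,j]+A_k(j+R,j+j'+R]$. Hence $|f(j+j')-f(j)-f(j')|\le R\eta$. By Fekete's lemma the limit exists, and $|f(j)-j\Lambda_k(\eta)|\le R\eta$. Dividing by $j\eta$ and letting $\eta\to0$ and then $j\to\infty$ gives the derivative at $0$. The other properties pass to the limit from $f(j)/j$.

Put $S'=\lceil S\rceil+R$. The count $A_k(S,S+t]$ differs by at most a constant from $A_k(S',S'+\lfloor t\rfloor]$. Conditioning on the value of $S'$ shows that the latter counts are independent of $\mathcal F_S$ and of each other, with the laws of $A_k(0,\lfloor t\rfloor]$. This proves (a), and it reduces (b) to one lane with $S=0$.

We use Cramér's theorem [12, Section 2.2]: for bounded i.i.d. variables $Y_i$ and every $y$,
$$\frac1j\log\mathbb P(Y_1+\dots+Y_j\ge jy)\to-\sup_{\eta\ge0}\{\eta y-\log\mathbb Ee^{\eta Y_1}\}.$$
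Let the $Y_i$ be the counts in windows of integer length $b$ separated by gaps of length $R$, and take $y=b\mu_k-R$. The supremum is then at most $bI_k(\mu_k)$. The interval $(0,t]$ contains $j=\lfloor t/(b+R)\rfloor$ windows, and $jy\ge\mu_k't+c$ once $b$ and then $t$ are large. ∎

Fix subgradients $\mu_k^*\in(0,1]$ of $\Lambda_k$ at $\theta^*$, and put $\nu=\mu_1^*+\mu_2^*$. Since $\Lambda_1(\theta)+\Lambda_2(\theta)-\theta$ is negative on $(0,\theta^*)$, we have $\nu>1$. Also,
$$I_k(\mu_k^*)=\theta^*\mu_k^*-\Lambda_k(\theta^*),\qquad I_1(\mu_1^*)+I_2(\mu_2^*)=\theta^*(\nu-1). \tag{5}$$
Consequently, if $0\le x<x'$ and $b=x'/(\nu-1)$, then uniformly in $u$,
$$\mathbb P\big(A(u,u+bL]\ge(b+x)L\big)\ge e^{-\theta^*x'L-o(L)} . \tag{6}$$

### B. Proof of Theorem IV.3

Fix a lane and drop its subscript. At time $\sigma_i:=\tau_i+\Delta$, the second term of the minimum in (2) equals $-h$, because $\delta(\tau_i)=i$. The first term is at least $-h$, because $\tau_i\ge t_i+G$. Hence $\xi_i$ is continuous, with slopes in $[0,1]$. Since $\dot x_i(t)=[\xi_i(t)-\xi_i(t-h)]/h$, the constraints (1) hold. Moreover, $x_i(t)=\xi_i(t)$ and $\dot x_i(t)=1$ whenever $\xi_i$ has unit slope on $[t-h,t]$.

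Since $\alpha(t_i)=i$, the admission rule says that $\delta(t_i-\Delta)-i-h\ge-L$. As $\delta$ is 1-Lipschitz, it follows that $\xi_i(t)=t-t_i-L$ for all $t\le t_i$. Thus the vehicle starts in the correct state. Similarly, $x_i(t)=t-\tau_i-H$ for $t\ge\tau_i+H$, so it crosses at time $\tau_i+H$ at unit speed. Services in different lanes begin at least $1+r$ apart, which rules out collisions between lanes.

Within a lane, we claim that $\xi_i\le\xi_{i-1}-1$ everywhere. For $t\le\sigma_{i-1}$, this holds for each term of the minimum. For $\sigma_{i-1}\le t\le\sigma_i$, it follows from $\delta(t-\Delta)\le i-1+t-\sigma_{i-1}$. For $t\ge\sigma_i$, it follows from $\tau_i\ge\tau_{i-1}+1$. Averaging gives $x_i\le x_{i-1}-1$.

Finally, $\Delta\ge0$, so every rule uses only the past, and $\{T_i\le t+H\}=\{\tau_i\le t\}\in\mathcal F_t$. ∎

### C. Proof of Theorem IV.4

Put $H=\kappa L$ and $G=L-H$. Choose $\mu_k\in[0,1]$ with $I_k(\mu_k)<\infty$, then $\mu_k'<\mu_k$, and then
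$$x'>x>1-\kappa+\kappa(2-\mu_1'-\mu_2').$$
Let $b=x'/(\nu-1)$. Since $\nu\le2$, we have $bL\ge G$. Fix $u\ge0$ and put $t=u+bL$.

Let $N_k$ be the number of lane-$k$ vehicles admitted by time $t$ with $T_i>t+H$. By the definition of notice, $N_k$ is $\mathcal F_t$-measurable. Let $j$ be a lane that maximizes $N_j+\mu_j'H$, and consider the event
$$A(u,t]\ge(b+x)L,\qquad A_j(t,t+H]\ge\mu_j'H. \tag{7}$$
By (6) and Lemma A.1(b), its probability is at least
$$\exp\big\{-[\theta^*x'+\kappa\max_kI_k(\mu_k)]L-o(L)\big\}.$$
For $\kappa=0$ the second condition in (7) always holds, so causality is not needed.

Suppose (7) holds and no vehicle is diverted in $(u,t+H]$. By (F1) and (F2), at most $bL-G+1$ of the vehicles arriving after $u$ cross by time $t+H$. Hence $N_1+N_2\ge xL+G-1$. By the choice of $x$, for large $L$,
$$\sum_k(N_k+\mu_k'H)>2L+2 .$$
Therefore $N_j+A_j(t,t+H]>L+1$. All the vehicles counted here satisfy $t_i\le t+H\le T_i$, which contradicts (F3).

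Thus (7) forces a diversion. Tile the time axis with windows of length $(b+\kappa)L$, and optimize over the parameters. We obtain $\underline p\ge e^{-[(1-\kappa)\theta^*+\kappa P]L-o(L)}$, where
$$P:=\inf_{\mu\in[0,1]^2}\big\{\theta^*(2-\mu_1-\mu_2)+\max_kI_k(\mu_k)\big\}.$$

It remains to show that $P\le\theta^\circ$. Consider the set of $y\in\mathbb R^2$ such that, for some $\mu$, we have $y_k\ge\theta^*(2-\mu_1-\mu_2)+I_k(\mu_k)$ for both $k$. This set is nonempty, convex and disjoint from $(-\infty,P)^2$. A separating line gives $\beta\in[0,1]$ such that
$$f_\beta(\mu):=\theta^*(2-\mu_1-\mu_2)+\beta I_1(\mu_1)+(1-\beta)I_2(\mu_2)\ge P$$
whenever both $I_k(\mu_k)$ are finite.

For $\epsilon\in(0,1)$, put $\beta'=(1-\epsilon)\beta+\epsilon/2\in(0,1)$. All the terms are nonnegative, so $f_{\beta'}\ge(1-\epsilon)P$. Take $\mu_1$ and $\mu_2$ to be subgradients of $\Lambda_1$ at $\theta^*/\beta'$ and of $\Lambda_2$ at $\theta^*/(1-\beta')$. Then $f_{\beta'}(\mu)=\phi(\beta')\le\theta^\circ$. Let $\epsilon\to0$. ∎

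### D. A bound on the backlog

This section applies to Algorithm 1, where $M=\sqrt G$. It also applies to exhaustive polling without blocks, with any $G\ge0$ and any admission rule; there $M$ is a free parameter. In both cases, $M$ is at least a sufficiently large constant. Put
$$\varepsilon:=\frac{2r+6}{M},\qquad V(t):=\sup_{u\le t}\{A(u,t]-(1-\varepsilon)(t-u)\}.$$

**Lemma A.2.** *If $q>M$ throughout $(u,t]$, then the server is serving for at least $(1-\varepsilon)(t-u)-CM$ of that time. Consequently, for all $t$,*
$$q(t)\le V(t-G)+CM,\qquad n(t)\le G+V(t)+CM. \tag{8}$$

*Proof.* We first count switches. A block lasts at least $M$ and contains at most one switch. When a switch outside a block begins in $(u,t]$, the lane being left has no ready work, so the other lane has more than $M$. Before the next such switch, either that work is served or a block takes place. Hence these switches are at least $M$ apart. The total switching time is at most $2r(t-u)/M+C$.

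Since $q>0$, the server idles only during blocks. Suppose it idles at time $s$ in a block for lane $k$. That lane was crowded when the block began, so $n_k(s)\ge G-3M$. Also $q_k(s)=0$, and therefore
$$\alpha_k(s)-\alpha_k(s-G)\ge G-3M .$$
At almost every time $s'$ at which the server idles at lane $k$, we have $\dot\alpha_k(s'-G)=0$. So the idle time at lane $k$ during $[s,s+G]$ is at most $3M$. Covering the idle times of each lane greedily by such intervals bounds the total idle time by $6M((t-u)/G+1)$. Since $G=M^2$, the first claim follows.

For (8), let $u$ be the last time up to $t$ at which $q\le M$, and write $\alpha=\alpha_1+\alpha_2$. Then
$$q(t)\le\alpha(t-G)-\alpha(u-G)-(1-\varepsilon)(t-u)+CM .$$
Increments of $\alpha$ exceed those of $A$ by at most $2$, which gives the first bound. Adding $\alpha(t)-\alpha(t-G)$ to both sides gives the second. ∎

**Lemma A.3.** *There is a constant $K$ such that $\theta:=\theta^*-K\varepsilon$ satisfies $\mathbb Ee^{\theta V(t)}\le CM$. For all $u$ and all $T,y\ge0$,*
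$$\mathbb P\big(q(u+G)+A_k(u,u+T]\ge T-y\big)\le e^{-\theta_kT+C(y+M+T/M)} . \tag{9}$$
*Under Algorithm 1, we also have*
$$\mathbb E\,e^{\theta^*(n(t)-G)}\le e^{CL/M}. \tag{10}$$

*Proof.* By convexity, there is $c>0$ such that $\Lambda_1(\theta)+\Lambda_2(\theta)-\theta\le-c(\theta^*-\theta)$ on $[\theta^*/2,\theta^*]$. With $K=(\theta^*+1)/c$ and $M$ large, this gives
$$\Lambda_1(\theta)+\Lambda_2(\theta)-(1-\varepsilon)\theta\le-\varepsilon . \tag{11}$$
Restricting the supremum in $V$ to integer values of $t-u$ changes it by at most a constant. Hence Lemma A.1(a) yields $\mathbb Ee^{\theta V(t)}\le C\sum_{j\ge0}e^{-\varepsilon j}\le CM$.

For (9), bound $q(u+G)$ by $V(u)+CM$, which is $\mathcal F_u$-measurable. Apply Chernoff's bound with parameter $\theta$ and Lemma A.1(a), and use $\theta-\Lambda_k(\theta)\ge\theta_k-K\varepsilon$.

For (10), the admission rule gives $n\le2L+2$. Thus
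$$\theta^*(n-G)\le\theta(n-G)+K\varepsilon(2L+2).$$
Now use (8) and $M\le L/M$. ∎

### E. Proof of Theorem IV.5

We first show that a diversion is possible only if both lanes have been crowded.

**Lemma A.4.** *If Algorithm 1 diverts a vehicle of lane 1 at time $t$, then there is $u\in[t-\Delta-2M,\,t-\Delta]$ at which both lanes are crowded, $\Psi_1(u)\le\Psi_2(u)$, and*
$$n_1(u)+\alpha_1(t)-\alpha_1(u)>L-h. \tag{12}$$
*The same holds with the lanes exchanged.*

*Proof.* Put $z(s)=\alpha_1(s)-\delta_1(s-\Delta)-(L-h)$, so that $z(t)>0$. If $q_1(s-\Delta)=0$, then
$$z(s)=\alpha_1(s)-\alpha_1(s-(L-h))-(L-h)\le0 .$$
So if $z(s)>0$ and the server is at lane 1 at time $s-\Delta$, then it is serving, and $\dot z(s)=\dot\alpha_1(s)-1\le0$.

Suppose the server is at lane 1 throughout $[t-\Delta-2,t-\Delta]$. Let $t'$ be the last admission in lane 1 before $t$. Then $z(t')\le0$, and $z\le1$ on $[t',t]$. If $t'\ge t-2$, then $z$ cannot become positive on $[t',t]$. If $t'<t-2$, then $\dot\alpha_1=0$ on $[t-1,t]$, so $z$ decreases there at unit rate while it is positive. Either way $z(t)\le0$, a contradiction.

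Call lane 1 *favored* if it is crowded and either lane 2 is not crowded or $\Psi_1>\Psi_2$. Decisions are at most $M+r+1$ apart, and a switch takes time $r$. So once lane 1 has been favored for $M+2r+1$ time units, the server is there, and it stays as long as lane 1 remains favored. Since $M+2r+3\le2M$, lane 1 is therefore not favored at some $u\in[t-\Delta-2M,t-\Delta]$.

Inequality (12) follows from $z(t)>0$ and $\delta_1(u)\le\delta_1(t-\Delta)$. It implies $n_1(u)>L-h-\Delta-2M=G-2M$. Thus lane 1 is crowded at $u$ but not favored, which proves the lemma. ∎

Suppose a lane-1 vehicle is diverted in $(j,j+1]$, and put $u_0=j-H$. The time $u$ of Lemma A.4 is within $CM$ of $u_0$. Since $n_k$ and $\alpha_k$ are 1-Lipschitz, the priorities (4) satisfy
$$\Psi_1(u_0)\le\Psi_2(u_0)+CM,\qquad n_1(u_0)+A_1(u_0,u_0+H]\ge L-CM. \tag{13}$$
By Chernoff's bound with parameter $\eta_1$, the conditional probability of the second inequality given $\mathcal F_{u_0}$ is at most $e^{\Psi_1(u_0)+CM}$. The first inequality is $\mathcal F_{u_0}$-measurable, and it implies
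$$\begin{aligned}\Psi_1(u_0)&\le\beta\Psi_1(u_0)+(1-\beta)\Psi_2(u_0)+CM\\&=\theta^*(n(u_0)-2G)-\phi(\beta)H+CM .\end{aligned}$$
By (10), the probability of (13) is at most $e^{-\theta^*G-\phi(\beta)H+CL/M}$. The same holds for lane 2, and at most one vehicle per lane arrives in $(j,j+1]$. This proves the first bound.

In the basic version, Lemma A.4 gives $n_1(u)\le n_2(u)$. Since $H=h$ is constant, (13) then holds for the functions (4) with $\beta=1/2$. The rest of the argument is unchanged. ∎

### F. Proof of Theorem IV.7

In this section $G=0$. A *platoon* is a maximal run of admitted vehicles of one lane in which every vehicle after the first arrives strictly before its predecessor's service ends. Number its members $m=0,1,\dots$. If the service of the leader begins at $\tau$, then that of member $m$ begins at $\tau+m$. Put $T=\tau+L$.

**Lemma A.5.** *(a) With any safe trajectories, a platoon has at most $L+1$ members. (b) The MK algorithm admits every vehicle that would become member $m\le L-h$ of its platoon.*

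*Proof.* (a) Suppose member $m=\lfloor L\rfloor+1$ exists. It arrives at a time $t_m<\tau+m$. The leader is then at a position at most $(t_m-T)^+<m-L\le1$, so it is still in the system. Safety forces $x_m(t_m)<-L$, which is impossible.

(b) We use the closed-form trajectories of [2] and verify the properties we need. Let $d=\tau+m-t_m\ge0$ be the currently predicted delay of member $m$. Put $b=2\sqrt{hd}$ if $d\le h$, and $b=d+h$ otherwise.

Let $x_m$ travel at unit speed until time $T-b$, brake fully, stand still if $d>h$, and accelerate fully so as to regain unit speed at time $T$. Afterwards it keeps unit speed. This maneuver loses distance $d$, so $x_m(T)=-m$. Since $b\le d+h$, braking begins at position $d-m-b\ge-m-h\ge-L$, inside the control region.

*Maximality.* Let $x$ satisfy (1) and $x(t)\le t-t_m-L$, and let it have position $-m$ and unit speed at time $T$. We claim $x\le x_m$. This is clear before $T-b$ and after $T$. During the standing and acceleration phases,
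$$\dot x(t)\ge\max\{0,1-(T-t)/h\}=\dot x_m(t),$$
so $x\le x_m$ there too. During the braking phase, $x-x_m$ is convex and is nonpositive at both ends. The claim follows.

*Safety.* Applying maximality to $x_{m+1}+1$ gives $x_{m+1}\le x_m-1$. If $i$ is the vehicle in front of the leader, then $t_0\ge\tau_i+1$. Until vehicle $i$ leaves, its trajectory therefore satisfies
$$x_i(t)\ge t-\tau_i-L\ge t-t_0-L+1\ge x_0(t)+1 .$$

*Replanning.* Under the exhaustive policy, the predicted $\tau$ changes only by being postponed, and only at a time no later than $\tau\le T-2h$. A postponement leaves $T-d$ unchanged. If $d\ge h$, the old and new trajectories both begin to brake at $T-d-h$ and do not accelerate before $T-h$. If $d<h$, neither brakes before $T-d-h>T-2h$. Thus they agree up to the time of the postponement.

Now argue by induction over planning times and over $m$. The trajectory $x_m$ is feasible in every call to MotionSynthesize. Every feasible trajectory, joined to the part already driven, is at or behind $-m$ at time $T$ and at $0$ at time $T+m$. It therefore has position $-m$ and unit speed at time $T$, and so lies below $x_m$. Hence the procedure returns $x_m$. In particular, member $m$ has a safe trajectory when it arrives. ∎

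*Upper bound on the diversion rate.* Suppose a lane-$k$ vehicle is diverted at time $t$. By Lemma A.5, it would have joined a platoon that already has more than $L-h$ members, and $t<\tau+L+1$. At the integer time $u=\lfloor\min(t,\tau)\rfloor\in[t-L-2,t]$, none of these members has received any service. Therefore
$$q(u)+A_k(u,u+L+2]\ge L-h-1 .$$
Apply (9) with $M=\sqrt L$, and sum over the $O(L)$ values of $u$ that correspond to a unit interval of times $t$. The diversion rate of lane $k$ is at most $e^{-\theta_kL+C\sqrt L}$.

*Lower bound on the diversion rate.* We construct a spiral of growing visits that ends by overfilling lane 1. The construction works for any causal admission rule and any safe planner. Let $Q_k(t)$ count the admitted lane-$k$ vehicles with $t_i\le t\le\tau_i$.

Choose $0<\mu_k<\mu_k^*$ with $\mu_1+\mu_2>1$. Let $k_0,k_1,k_2,\dots$ be the sequence $1,2,1,\dots$, and define
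$$y_0=1-\mu_1,\qquad b_j=\frac{y_{j-1}}{\mu_{k_{j-1}}},\qquad y_j=(1-\mu_{k_j})b_j\quad(j\ge1).$$
Then $y_{j-1}-y_j=(\mu_1+\mu_2-1)b_j$. Hence $y_j$ decreases to $0$, and
$$\sum_{j\ge1} b_j=\frac{1-\mu_1}{\mu_1+\mu_2-1}. \tag{14}$$
Say that the system is *at level $j$* when $Q_{k_j}\ge y_jL$. Each of the following steps either produces a diversion, in which case we stop, or has the stated outcome.

1. *Entering the spiral.* Fix $J$ and a starting time $u\ge0$. Apply (6) with $x=3y_J$ and $x'=4y_J$. On that event $Q_1+Q_2\ge2y_JL$ at time $u+bL$, because at most $bL+1$ services begin in between. So the system is at level $J$ or $J+1$.

2. *From level $j\ge1$ to level $j-1$.* Let $S$ be the next time at which a service of lane $k_j$ begins. By Lemma A.5(a), the wait for $S$ is at most $L+C$. Also, $Q_{k_j}(S)\ge y_jL$. Require
$$A_k(S,S+b_jL]\ge\mu_kb_jL+3,\qquad k=1,2.$$
By Lemma A.1(b) and (5), this has conditional probability at least $e^{-\theta^*(\nu-1)b_jL-o(L)}$. The hard-core property then gives, for $0\le t\le b_jL$,
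$$Q_{k_j}(S)+A_{k_j}(S,S+t]\ge b_jL+3-(b_jL-t+1)=t+2 .$$
Thus the server stays at lane $k_j$ until $S+b_jL$. By then the other lane has accumulated at least $\mu_{k_{j-1}}b_jL=y_{j-1}L$ vehicles.

3. *From level $0$ to a diversion.* If the system is at level $0$ at time $S$, require $A_1(S,S+L]\ge\mu_1L+2$. This has conditional probability at least $e^{-I_1(\mu_1^*)L-o(L)}$. Without a diversion, at least $L+2$ vehicles of lane 1 satisfy $t_i\le S+L\le T_i$, contrary to (F3).

For fixed $J$ and $\mu$, the construction takes time $O(L)$, uniformly in $u$. Multiplying the conditional probabilities and using (14), we obtain
$$\limsup_{L\to\infty}\Big(-\frac1L\log\underline p\Big)\le4\theta^*y_J+\theta^*(\nu-1)\frac{1-\mu_1}{\mu_1+\mu_2-1}+I_1(\mu_1^*).$$
Let $J\to\infty$ and then $\mu_k\to\mu_k^*$. By (5), the right side tends to
$$\theta^*(1-\mu_1^*)+I_1(\mu_1^*)=\theta_1 .$$
Exchanging the lanes gives the same bound with $\theta_2$. ∎

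### G. Proof of Theorem IV.8

We couple the two systems. Fix a large constant $M_0$, and let $\varepsilon_0$ and $V_0$ be the quantities of Section D for $M_0$. By Lemma A.3, the stationary process $V_0$ has a finite exponential moment. By Lemma A.2, the unlimited system always satisfies
$$q(s)\le V_0(s-G)+C. \tag{15}$$

Fix $T>0$. Given $t$, let $\mathcal E$ be the event that no lane is crowded during $[t-2L^2,t]$ and that
$$A(t-L^2-G,\,t-G]\le(1-\varepsilon_0)L^2-3L .$$
If lane $k$ is crowded within one time unit of an integer $s$, then $q(s)+A_k(s-G,s]\ge G-2M-2$. By (9), this has probability at most $e^{-\theta_kG+C\sqrt G}$. The second condition in $\mathcal E$ is controlled by (11) and Chernoff's bound. Hence $\mathbb P(\mathcal E^c)\le e^{-cL}$ for some $c>0$ and all large $L$.

On $\mathcal E$, no block meets $[t-L^2,t]$. By Lemma A.4, no vehicle that would become ready in this interval is diverted. So both systems follow the exhaustive policy there, with the same input. If $t\le L^2$, they coincide up to time $t$. Assume now that $t>L^2$.

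Under Algorithm 1 we have $q(t-L^2)\le2L+2$. By the first claim of Lemma A.2 and the second condition in $\mathcal E$, for large $L$ the ready work is at most $M_0$ at some time in $[t-L^2,t-T]$. The proof of (8) then shows that, on $\mathcal E$, inequality (15) holds for both systems throughout $[t-T,t]$.

Choose $K_1$ with $\mathbb P(V_0(0)\le K_1)>0$, and let $K_2$ be a large constant. Call $s$ a *reset time* if the following hold:

- $V_0(s-G)\le K_1$;
- exactly one point $t_i+G$ lies in $(s+R,s+2K_2]$, and it belongs to lane 1 and lies in $(s+K_2,s+K_2+1]$.

For Matérn arrivals these two conditions are independent, and each has positive probability.

Suppose $\mathcal E$ holds and $s\in[t-T,t-2K_2]$ is a reset time. By (15), both systems are empty by time $s+K_2$, provided $K_2$ is large enough. At time $s+2K_2$ both are empty with the server at lane 1, so they agree from then until $t$.

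The arrivals are ergodic, since they have finite dependence range. Thus the probability $\pi_T$ that $[t-T,t-2K_2]$ contains no reset time tends to $0$ as $T\to\infty$. By stationarity, it does not depend on $t$ or $L$.

In either system the number of waiting ready vehicles is at most $q+2$. The Cauchy–Schwarz inequality now gives
$$\sup_t\mathbb E|Z(t)-Z^\infty(t)|\le C\sqrt{\pi_T}+CLe^{-cL/2}$$
for large $L$. Let $L\to\infty$ and then $T\to\infty$. ∎
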